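\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\BB}{\mathcal{B}_{p0}}

\title{Consistency of Bayes factors for linear models:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the number of regressors is proportional to the sample size, a Bayes factor may fail to detect
a true regression model. The main theorem of Moreno, Serrano-P\'erez and Torres-Ruiz (2025) gives
the sets of models where this happens for five Bayes factors, each by a separate argument.

In this paper the five sets are obtained at once from the convergence of $L^m$ norms to the
maximum. No asymptotic expansion or special function is needed.

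We recover the published sets for the two intrinsic priors and for the $g$-prior with $g=n$. The
published sets for the Zellner--Siow prior and the robust prior are incorrect. We give
counterexamples and find the correct sets under the same hypotheses. The robust prior turns out to
have the smallest set of the five.

The companion theorem, on a slowly growing number of regressors, is also corrected and given a
short proof.
\end{abstract}

\section{Introduction}\label{intro}

The usual Bayes factors for comparing a normal regression model $M_p$, having $p$ regressors, with
the intercept only model $M_0$ are functions of $p$, the sample size $n$ and a ratio of residual
sums of squares. \citet{MST2025} studied their consistency for $p=O(n^b)$. Their Theorem~2, which
we take as their main theorem because their final ranking of the priors rests on it, deals with
$b=1$ and describes the inconsistency sets of five Bayes factors. Their Theorem~1 deals with $b<1$.

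For the intrinsic priors \citep{BP1996,MBR1998} the case $b=1$ is due to \citet{MGC2010}. Their
argument replaces the integrand by its limit, separates two ranges of the signal strength, and
follows the intermediate point in a mean value theorem. The way we write the intrinsic Bayes factor
already appears in that proof; for its reading as a mixture of $g$-priors see \citet{WLC2014}.

For mixtures of $g$-priors and fixed $p$, consistency was established by \citet{FLS2001},
\citet{Liang2008} and \citet{Bayarri2012}. For growing $p$ and known variance, \citet{BGM2003}
showed that restricting the support of the mixing distribution creates an inconsistency set, an
idea that also underlies our proof. \citet{WS2014} and \citet{WM2016} treated a beta-prime mixture
whose Bayes factor has a closed form, and \citet{XGK2016} the hyper-$g$ prior. For the
Zellner--Siow and robust priors, \citet{MST2025} rely on an approximation from \citet{MGC2015}, on
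an incomplete gamma approximation and on Stirling's formula.

We replace these separate arguments by one observation. With $m=(n-1)/2$, the $m$-th root of each of
the five Bayes factors is, up to a factor tending to one, the $L^m[0,1]$ norm of a continuous
function that converges uniformly. It therefore converges to the maximum of the limit function.
This is the classical Laplace principle in its crudest form. It only remains to compare the maximum
with one, and the maximizer never has to be located.

The two theorems cannot be proved entirely as printed, because some of their assertions are false.
We keep their numbering and their hypotheses, after removing a stray factor $1/2$ from the
pseudo-distance (Section~\ref{mod}). In Theorem~2, parts i), ii) and iv) are proved with the
published sets, and the sets in iii) and v) are replaced by the correct ones. We also determine
what happens on the boundaries. In Theorem~1, part iii) holds, part ii) holds for fixed $p$ but not
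for $p\to\infty$, and part i) must be reversed. For fixed $p$ the corrected Theorem~1 is known
\citep{Liang2008,Bayarri2012}.

Section~\ref{mod} fixes the notation and Section~\ref{priors} puts the Bayes factors in a common
form. The theorems are stated in Section~\ref{asymp} and compared with the published ones in
Section~\ref{comp}. Section~\ref{conc} orders the inconsistency sets. The proofs are in the
appendices, and that of Theorem~\ref{main} is independent of Theorem~\ref{slow}.

\section{The models}\label{mod}

For each $n$ let $\mathbf{X}$ be an $n\times(p+1)$ matrix of full rank with first column
$\mathbf{1}_n$, where $1\le p\le n-2$. The data $\mathbf{y}$ have distribution
$N_n(\mathbf{X}\boldsymbol{\beta},\sigma^2\mathbf{I}_n)$ under $M_p$, and $M_0$ is the case in
which all coefficients but the intercept vanish. The dimension, the design and the parameters may
depend on $n$. Let $\mathbf{H}$ and $\mathbf{H}_0$ be the orthogonal projections onto the column
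spaces of $\mathbf{X}$ and $\mathbf{1}_n$, and put
$$
V=\frac{\mathbf{y}'(\mathbf{H}-\mathbf{H}_0)\mathbf{y}}{\sigma^2},\quad
W=\frac{\mathbf{y}'(\mathbf{I}_n-\mathbf{H})\mathbf{y}}{\sigma^2},\quad
\BB=\frac{W}{V+W},\quad
\delta_{p0}=\frac{\boldsymbol{\beta}'\mathbf{X}'(\mathbf{H}-\mathbf{H}_0)\mathbf{X}
\boldsymbol{\beta}}{n\sigma^2}.
$$
Then $V$ and $W$ are independent, $W\sim\chi^2_{n-p-1}$, and $V$ is a noncentral $\chi^2_p$ with
mean $p+n\delta_{p0}$.

The pseudo-distance $\delta_{p0}$ is that of \citet{MGC2010}. The definition printed in
\citet{MST2025} has an extra factor $1/2$, but the limit of $\BB$ used throughout that paper
requires the present one. To use the printed definition, replace $\delta$ by $2\delta$ in our
formulas.

Under $M_p$ we assume that $\delta_{p0}\to\delta\in(0,\infty)$; under $M_0$ we have
$\delta_{p0}=\delta=0$. Limits of random variables are in probability. A Bayes factor is
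\emph{consistent} under $M_0$ if it tends to $0$, and under $M_p$ if it tends to $\infty$. Its
\emph{inconsistency set} consists of the pairs $(r,\delta)\in(1,\infty)\times(0,\infty)$ such that
consistency fails for some sequence of models with $n/p\to r$ and $\delta_{p0}\to\delta$. We shall
see that the choice of the sequence matters only on the boundary of the set.

\section{Priors and Bayes factors}\label{priors}

Put $m=(n-1)/2$ and $c_n=1-p/(n-1)$. The $g$-prior with a fixed $g$ has the Bayes factor
$$
K(g)=\frac{(1+g)^{(n-p-1)/2}}{(1+g\BB)^{(n-1)/2}}=\phi(g;c_n,\BB)^m,
$$
where
\begin{equation}\label{phi}
\phi(g;c,x)=\frac{(1+g)^c}{1+gx}=\frac{t^{1-c}}{1-(1-x)(1-t)},\qquad t=\frac1{1+g}.
\end{equation}
The second expression shows that $\phi$ is continuous on $[0,\infty]\times(0,1)^2$, with value $0$
at $g=\infty$. Each Bayes factor below is the mean of $K(g)$ under a probability distribution $\pi$
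for $g$.

\subsection{Intrinsic priors}

The Bayes factors for heteroscedastic and homoscedastic models are, respectively,
\begin{align*}
B^{IP}_{p0}&=\frac{2(p+2)^{p/2}}{\pi}\int_0^{\pi/2}
\frac{\sin^p\varphi\,[n+(p+2)\sin^2\varphi]^{(n-p-1)/2}}
{[(p+2)\sin^2\varphi+n\BB]^{(n-1)/2}}\,d\varphi
=\frac2\pi\int_0^{\pi/2}K\Big(\frac{n}{(p+2)\sin^2\varphi}\Big)d\varphi,\\
B^{IPH}_{p0}&=K\Big(\frac{2n}{p+1}\Big).
\end{align*}

\subsection{Mixtures of $g$-priors}

The choice $g=n$ \citep{FLS2001} gives $B^{FS}_{p0}=K(n)$. The Bayes factors $B^{ZS}_{p0}$
\citep{ZS1980}, $B^{L}_{p0}$ \citep{Liang2008} and $B^{B}_{p0}$ (the robust prior of
\citealp{Bayarri2012}) correspond to the densities
\begin{gather*}
\pi^{ZS}(g\mid n)=\Big(\frac{n}{2\pi}\Big)^{1/2}g^{-3/2}e^{-n/(2g)},\qquad
\pi^{L}(g\mid n)=\frac1{2n}\Big(1+\frac gn\Big)^{-3/2},\qquad g>0,\\
\pi^{B}(g\mid n,p)=\frac12\Big(\frac{n+1}{p+1}\Big)^{1/2}(1+g)^{-3/2},\qquad g>\frac{n+1}{p+1}-1 .
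\end{gather*}
The class $\mathcal{R}$ consists of the densities $ad^a(g+d)^{-a-1}$, $g>0$, with fixed $a,d>0$.
Their Bayes factors are denoted by $B^R_{p0}$, and $a=d=1$ gives $B^{CG}_{p0}$ \citep{CG2008}.

\subsection{A common form}

For $C=IP,IPH,ZS,FS,B$ we have the exact formula
\begin{equation}\label{common}
B^C_{p0}=A_n\int_0^1\big[w(g)\,\phi(g;c_n,\BB)\big]^m\Big|_{g=G(u,s_n)}\,du,
\end{equation}
with the entries of Table~\ref{forms}. For $IP$ put $\varphi=\pi u/2$, and for $B$ put
$1+g=s_n/u^2$. For $ZS$ write $\pi^{ZS}(g\mid n)=\sqrt n\,e^{-m/g}\,\pi^{ZS}(g\mid 1)$ and put
$g=Q(u)$, where $Q$ is the quantile function of $\pi^{ZS}(\cdot\mid1)$. In each row $G$ is a
continuous map from $[0,1]\times[1,\infty]$ to $[0,\infty]$, and $w$ is continuous on $[0,\infty]$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$C$ & $G(u,s)$ & $s_n$ & $w(g)$ & $A_n$ & $I^C$\\
\midrule
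$IP$  & $s/\sin^2(\pi u/2)$ & $n/(p+2)$     & $1$        & $1$       & $[r,\infty]$\\
$IPH$ & $s$                 & $2n/(p+1)$    & $1$        & $1$       & $\{2r\}$\\
$ZS$  & $Q(u)$              & $1$           & $e^{-1/g}$ & $\sqrt n$ & $[0,\infty]$\\
$FS$  & $s$                 & $n$           & $1$        & $1$       & $\{\infty\}$\\
$B$   & $s/u^2-1$           & $(n+1)/(p+1)$ & $1$        & $1$       & $[r-1,\infty]$\\
\bottomrule
\end{tabular}
\caption{The terms in (\ref{common}). The set $I^C$ is the range of $G(\cdot,\lim s_n)$ when
$n/p\to r$.}\label{forms}
\end{table}

\section{Asymptotics}\label{asymp}

The only probabilistic fact needed for the main theorem is the following law of large numbers
\citep[cf.][Lemma~1]{MGC2010}.

\begin{lemma}\label{lln}
If $c_n\to c$ and $\delta_{p0}\to\delta\in[0,\infty)$, then $\BB\to c/(1+\delta)$.
\end{lemma}

\begin{proof}
The variables $W$ and $V+W$ have means $n-p-1$ and $n-1+n\delta_{p0}$, and variances $O(n)$. By
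Chebyshev's inequality, $W/n\to c$ and $(V+W)/n\to1+\delta$.
\end{proof}

\subsection{The case $b<1$}

\begin{theorem}\label{slow}
Let $p=O(n^b)$ with $0\le b<1$.
\begin{enumerate}[i)]
\item $B^L_{p0}$ is consistent under both models.
\item For every prior in $\mathcal R$, $B^R_{p0}$ is consistent under $M_p$. It is consistent under
$M_0$ if and only if $p\to\infty$.
\item $B^{IPH}_{p0}$ and $B^B_{p0}$ are consistent under both models, and so are $B^{IP}_{p0}$,
$B^{ZS}_{p0}$ and $B^{FS}_{p0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{appslow}.
\end{proof}

In particular, $B^{CG}_{p0}$ is inconsistent under $M_0$ for each fixed $p$.

\subsection{The case $b=1$}

We use the Laplace principle in the following form, where $\|\cdot\|_m$ is the norm of $L^m[0,1]$.

\begin{lemma}\label{laplace}
Let $\Theta$ be a metrizable space and $f:[0,1]\times\Theta\to[0,\infty)$ a continuous function. If
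random elements $\theta_n$ converge to a point $\theta\in\Theta$ and $m=m(n)\to\infty$, then
$\|f(\cdot,\theta_n)\|_m\to\max_uf(u,\theta)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{applaplace}.
\end{proof}

\begin{theorem}\label{main}
Let $n/p\to r\in(1,\infty)$. For $C=IP,IPH,ZS,FS,B$, the Bayes factor $B^C_{p0}$ is consistent
under $M_0$, and its inconsistency set $S^C$ under $M_p$ is as follows.
\begin{enumerate}[i)]
\item $\displaystyle S^{IP}=\Big\{(r,\delta):(1+r)^{r-1}
\Big(1+\frac{r-1}{1+\delta}\Big)^{-r}\le1\Big\}$.
\item $\displaystyle S^{IPH}=\Big\{(r,\delta):(1+2r)^{r-1}
\Big(1+\frac{2(r-1)}{1+\delta}\Big)^{-r}\le1\Big\}$.
\item $\displaystyle S^{ZS}=\Big\{(r,\delta):\max_{g>0}\;e^{-r/g}(1+g)^{r-1}
\Big(1+\frac{g(r-1)}{r(1+\delta)}\Big)^{-r}\le1\Big\}$.
\item $S^{FS}$ contains every pair $(r,\delta)$.
\item $\displaystyle S^{B}=\Big\{(r,\delta):r^{r-1}
\Big(1+\frac{(r-1)^2}{r(1+\delta)}\Big)^{-r}\le1\Big\}$.
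\end{enumerate}
In iv), and in the other parts when the inequality is strict, $B^C_{p0}\to0$ for every sequence of
models with limits $(r,\delta)$. When equality holds, $B^C_{p0}\to0$ for some such sequences and
$B^C_{p0}\to\infty$ for others.
\end{theorem}

\begin{proof}
See Appendix~\ref{appmain}.
\end{proof}

That both behaviours occur on the boundary of $S^{IP}$ was remarked, without proof, by
\citet{MGC2010}.

\section{Comparison with the published statements}\label{comp}

In parts iii) and v) of their Theorem~2, \citet{MST2025} give the sets
$$
\widetilde S^{ZS}=\Big\{\frac1{re}\Big(\frac{1+\delta}{1-1/r}\Big)^{r-1}\le1\Big\},\qquad
\widetilde S^{B}=\Big\{\Big(\frac r{r-1}\Big)^{r-1}\frac{(1+\delta)^r}{e(1+\delta r)}\le1\Big\}.
$$
Three examples show that these are not the inconsistency sets.
\begin{enumerate}[a)]
\item The pair $(2,3/2)$ is in $\widetilde S^{ZS}$, since $5/(2e)<1$. At $g=8$ the function in
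Theorem~\ref{main}~iii) equals $(225/169)e^{-1/4}=1.03\ldots$, so $B^{ZS}_{p0}\to\infty$.
\item The pair $(2,1)$ is in $\widetilde S^{B}$, since $8/(3e)<1$. The expression in
Theorem~\ref{main}~v) equals $32/25$, so $B^{B}_{p0}\to\infty$.
\item The pair $(100,0.01)$ is not in $\widetilde S^{B}$, whose defining expression equals
$1.34\ldots$ there. The expression in Theorem~\ref{main}~v) equals $0.07\ldots$, so
$B^{B}_{p0}\to0$.
\end{enumerate}
The three limits are unchanged if $\delta$ is doubled in Theorem~\ref{main}, so the normalization
of $\delta_{p0}$ does not explain the discrepancy. It comes from the approximations to the
integrals. For instance, the one used for $B^B_{p0}$ treats $g$ as being of order $n$, whereas for
$b=1$ the integral is governed by bounded values of $g$.

In their Theorem~1, the claims that $B^L_{p0}$ and $B^R_{p0}$ are inconsistent for any $p$ are
derived from the premise that $1-\BB$ is of order $n^{-2}$ under $M_0$. For fixed $p$, however,
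$n(1-\BB)=nV/(V+W)$ converges in law to $\chi^2_p$. By Theorem~\ref{slow}~i), $B^L_{p0}$ is not a
counterexample to the consistency conditions of \citet{Bayarri2012}.

\section{Conclusion}\label{conc}

For $b=1$ one limit, formula (\ref{rate}) below, decides the consistency of all five Bayes factors.
For $B^B_{p0}$, $B^{IP}_{p0}$ and $B^{IPH}_{p0}$ the answer depends on the prior only through the
limit of the smallest value of $g$ that it allows, namely $r-1$, $r$ and $2r$. This orders the
sets.

\begin{corollary}
$S^B\subsetneq S^{IP}\subsetneq S^{IPH}\subset S^{ZS}\subset S^{FS}$.
\end{corollary}

\begin{proof}
In the notation of Appendix~\ref{appmain}, the first three sets are $\{x\ge\psi(g_0)\}$ with
$g_0=r-1,\,r,\,2r$, and $\psi$ decreases strictly from $c$ to $0$. This gives the two strict
inclusions. Now let $(r,\delta)\in S^{IPH}$, so that $\phi(g)\le1$ for $g\ge2r$. The function
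$(1+g)^{1/r}\phi(g)=(1+g)/(1+gx)$ increases, and $2y<e^y$ for all $y$. Hence for $0<g<2r$
$$
\phi(g)\le\Big(\frac{1+2r}{1+g}\Big)^{1/r}\le\Big(\frac{2r}{g}\Big)^{1/r}<e^{1/g}.
$$
Thus $e^{-1/g}\phi(g)\le1$ for all $g>0$, that is, $(r,\delta)\in S^{ZS}$. The last inclusion is
trivial.
\end{proof}

\citet{MST2025} recommend $B^{IP}_{p0}$ on the ground that a smaller inconsistency set is better.
With the corrected sets, that criterion selects $B^B_{p0}$ among these five Bayes factors.

\appendix

\section{Proof of Theorem \ref{slow}}\label{appslow}

Write $t=1/(1+g)$ and let $E_\pi$ be the mean over $g$. A prior in $\mathcal R$ is a fixed density
on $(0,\infty)$ with $E_\pi\log(1+g)<\infty$. For each of the other six priors, $g\to\infty$ in
prior probability and $E_\pi\log(1+g)=O(\log n)$. Indeed, for $L$ and $ZS$ the ratio $g/n$ has a
fixed density with $E_\pi\log(1+g/n)<\infty$. For the remaining four, Table~\ref{forms} gives
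$s_n-1\le g\le n/u^2$, with $s_n\to\infty$ and $u$ uniform on $(0,1)$.

\medskip\noindent\emph{Sampling from $M_p$.} By Jensen's inequality, (\ref{phi}) and
$-\log(1-y)\ge y$,
$$
\frac1m\log E_\pi K(g)\ \ge\ (1-\BB)\,E_\pi(1-t)-\frac p{n-1}\,E_\pi\log(1+g).
$$
The last term tends to $0$, $E_\pi(1-t)$ has a positive limit, and $1-\BB\to\delta/(1+\delta)>0$ by
Lemma~\ref{lln}. Hence every one of the Bayes factors tends to $\infty$.

\medskip\noindent\emph{Sampling from $M_0$.} Put $Z=V/W$ and $T=(n-1)Z/p$. Since
$1\le(1+Z)/(1+tZ)\le e^{(1-t)Z}$,
\begin{equation}\label{sandwich}
t^{p/2}\ \le\ K(g)=t^{p/2}\Big(\frac{1+Z}{1+tZ}\Big)^m\ \le\ \big(te^{(1-t)T}\big)^{p/2}.
\end{equation}
Every subsequence has a further subsequence along which $p$ is constant or tends to infinity, so it
is enough to treat these two cases.

If $p$ is constant, $T$ is bounded in probability, and by (\ref{sandwich}) the Bayes factor lies
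between $E_\pi t^{p/2}$ and $e^{pT/2}E_\pi t^{p/2}$. It thus tends to $0$ if and only if
$E_\pi t^{p/2}\to0$, which is the condition in Result~5 of \citet{Bayarri2012}. The condition fails
in $\mathcal R$ and holds for the other six priors.

If $p\to\infty$, then $T\to1$. Fix $\varepsilon>0$ and put $\tau=1/(1+\varepsilon)$. The function
$te^{1-t}$ increases strictly to $1$ on $[0,1]$, so (\ref{sandwich}) gives
$$
\sup_{g\ge\varepsilon}K(g)\le\big(\tau e^{1-\tau}e^{|T-1|}\big)^{p/2}\to0 .
$$
The density of $Z$ is proportional to $z^{p/2-1}(1+z)^{-m}$. Hence $K(g)$ is the ratio of the
density of $Z/t$ to that of $Z$, evaluated at $Z$, and has mean one. The part of the Bayes factor
coming from $g<\varepsilon$ therefore has mean $\pi(g<\varepsilon)$. By Markov's inequality, for
every $\eta>0$,
$$
\limsup_n P\big(E_\pi K(g)>2\eta\big)\le\eta^{-1}\limsup_n\pi(g<\varepsilon).
$$
For all the priors, including those in $\mathcal R$, the right side tends to $0$ with
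$\varepsilon$. \qed

\section{Proof of Lemma \ref{laplace}}\label{applaplace}

By the triangle inequality and the compactness of $[0,1]$,
$$
\big|\,\|f(\cdot,\theta_n)\|_m-\|f(\cdot,\theta)\|_m\big|\le\max_u|f(u,\theta_n)-f(u,\theta)|\to0.
$$
Let $h=\max_uf(u,\theta)$. For any $h'<h$ we have $f(\cdot,\theta)>h'$ on an interval of some
length $\ell>0$, and so $h'\ell^{1/m}\le\|f(\cdot,\theta)\|_m\le h$. Let $m\to\infty$ and then
$h'\uparrow h$. \qed

\section{Proof of Theorem \ref{main}}\label{appmain}

Put $c=1-1/r$, $x=c/(1+\delta)$ and $\phi(g)=\phi(g;c,x)$. By Lemma~\ref{lln},
$\theta_n=(c_n,\BB,s_n)$ converges to $(c,x,\lim s_n)$ in $(0,1)^2\times[1,\infty]$. Since
$A_n^{1/m}\to1$, Lemma~\ref{laplace} applied to (\ref{common}) gives, under either model,
\begin{equation}\label{rate}
\big(B^C_{p0}\big)^{1/m}\ \longrightarrow\ h^C=\max_{g\in I^C}w(g)\phi(g).
\end{equation}
Thus $B^C_{p0}\to0$ if $h^C<1$, and $B^C_{p0}\to\infty$ if $h^C>1$. Note that $w\phi$ vanishes at
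$g=\infty$, and also at $g=0$ in the only case, $ZS$, in which $0\in I^C$.

\medskip\noindent\emph{Sampling from $M_0$.} Here $x=c$, and Bernoulli's inequality $(1+g)^c<1+cg$
says that $\phi<1$ on $(0,\infty)$. As $w\le1$ and the maximum is attained, $h^C<1$ in all five
cases.

\medskip\noindent\emph{Sampling from $M_p$.} We have $h^{FS}=0$, which proves iv). The expressions
in ii) and iii) are $(h^{IPH})^r$ and $(h^{ZS})^r$. Those in i) and v) are $\phi(g_0)^r$, where
$g_0=r$ or $g_0=r-1$ is the left endpoint of $I^C$. Now $\phi(g)-1$ has the sign of $\psi(g)-x$,
where
$$
\psi(g)=\frac{(1+g)^c-1}{g}
$$
is strictly decreasing, being the slope of a chord of a strictly concave function. So
$\phi(g_0)\le1$ forces $\phi<1$ on $(g_0,\infty]$, and therefore $h^C-1$ has the sign of
$\phi(g_0)-1$. This proves the theorem whenever $h^C\ne1$.

\medskip\noindent\emph{The boundary.} For $C\neq FS$ the maximum in (\ref{rate}) is attained in
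$(0,\infty)$, so $h^C$ increases strictly with $\delta$. Suppose that $h^C=1$ at $(r,\delta)$. Fix
the designs; rescaling $\boldsymbol\beta$ gives $\delta_{p0}$ any positive value. For each $k\ge2$,
the models with $\delta_{p0}=\delta(1-1/k)$ for all $n$ have $B^C_{p0}\to0$. Choose
$n_2<n_3<\cdots$ such that $P(B^C_{p0}>1/k)<1/k$ under these models when $n\ge n_k$. Taking
$\delta_{p0}=\delta(1-1/k)$ for $n_k\le n<n_{k+1}$ gives $\delta_{p0}\to\delta$ and
$B^C_{p0}\to0$. The same construction with $\delta(1+1/k)$ and $P(B^C_{p0}<k)<1/k$ gives
$B^C_{p0}\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem[Bayarri et~al.(2012)]{Bayarri2012}
Bayarri, M.J., Berger, J.O., Forte, A., Garc\'{\i}a-Donato, G. (2012). Criteria for Bayesian model
choice with application to variable selection. \emph{Ann. Statist.} 40, 1550--1577.

\bibitem[Berger et~al.(2003)]{BGM2003}
Berger, J.O., Ghosh, J.K., Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors
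as model dimension grows. \emph{J. Statist. Plann. Inference} 112, 241--258.

\bibitem[Berger and Pericchi(1996)]{BP1996}
Berger, J.O., Pericchi, L.R. (1996). The intrinsic Bayes factor for model selection and prediction.
\emph{J. Amer. Statist. Assoc.} 91, 109--122.

\bibitem[Cui and George(2008)]{CG2008}
Cui, W., George, E.I. (2008). Empirical Bayes vs.\ fully Bayes variable selection.
\emph{J. Statist. Plann. Inference} 138, 888--900.

\bibitem[Fern\'andez et~al.(2001)]{FLS2001}
Fern\'andez, C., Ley, E., Steel, M.F.J. (2001). Benchmark priors for Bayesian model averaging.
\emph{J. Econometrics} 100, 381--427.

\bibitem[Liang et~al.(2008)]{Liang2008}
Liang, F., Paulo, R., Molina, G., Clyde, M.A., Berger, J.O. (2008). Mixtures of $g$ priors for
Bayesian variable selection. \emph{J. Amer. Statist. Assoc.} 103, 410--423.

\bibitem[Moreno et~al.(1998)]{MBR1998}
Moreno, E., Bertolino, F., Racugno, W. (1998). An intrinsic limiting procedure for model selection
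and hypotheses testing. \emph{J. Amer. Statist. Assoc.} 93, 1451--1460.

\bibitem[Moreno et~al.(2010)]{MGC2010}
Moreno, E., Gir\'on, F.J., Casella, G. (2010). Consistency of objective Bayes factors as the model
dimension grows. \emph{Ann. Statist.} 38, 1937--1952.

\bibitem[Moreno et~al.(2015)]{MGC2015}
Moreno, E., Gir\'on, F.J., Casella, G. (2015). Posterior model consistency in variable selection as
the model dimension grows. \emph{Statist. Sci.} 30, 228--241.

\bibitem[Moreno et~al.(2025)]{MST2025}
Moreno, E., Serrano-P\'erez, J.J., Torres-Ruiz, F. (2025). Consistency of Bayes factors for linear
models. \emph{Rev. Real Acad. Cienc. Exactas F\'{\i}s. Nat. Ser. A Mat.} 119, 20. Statements are
quoted from arXiv:2505.11705.

\bibitem[Wang and Maruyama(2016)]{WM2016}
Wang, M., Maruyama, Y. (2016). Consistency of Bayes factor for nonnested model selection when the
model dimension grows. \emph{Bernoulli} 22, 2080--2100.

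\bibitem[Wang and Sun(2014)]{WS2014}
Wang, M., Sun, X. (2014). Bayes factor consistency for nested linear models with a growing number
of parameters. \emph{J. Statist. Plann. Inference} 147, 95--105.

\bibitem[Womack et~al.(2014)]{WLC2014}
Womack, A.J., Le\'on-Novelo, L., Casella, G. (2014). Inference from intrinsic Bayes' procedures
under model selection and uncertainty. \emph{J. Amer. Statist. Assoc.} 109, 1040--1053.

\bibitem[Xiang et~al.(2016)]{XGK2016}
Xiang, R., Ghosh, M., Khare, K. (2016). Consistency of Bayes factors under hyper $g$-priors with
growing model size. \emph{J. Statist. Plann. Inference} 173, 64--86.

\bibitem[Zellner and Siow(1980)]{ZS1980}
Zellner, A., Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In
\emph{Bayesian Statistics} (J.M. Bernardo et al., eds.), 585--603. Valencia University Press.

\end{thebibliography}

\end{document}
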